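# A Short Proof of Convergence for the Convolution Particle Filter in General State-Space Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The convolution particle filter estimates the state and the static parameter of a partially observed system from simulations alone. It is known to converge almost surely in $L^1$ at each fixed time, provided the optimal filter has a density, the emission density is bounded, and the bandwidth tends to zero slowly enough. We give a short, self-contained proof of this theorem, with fewer assumptions than in the statement of Campillo and Rossi. The proof rests on Bernstein's inequality and Scheffé's lemma and uses no coupling. We deduce the convergence of the parameter estimate when the parameter lies in a fixed compact set and the kernel satisfies a tail condition. This second result was originally stated with no tail condition, and we show that it is false in that generality.

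## Index Terms

Almost sure convergence, Hidden Markov models, Kernel density estimation, Monte Carlo methods, Nonlinear filters, Parameter estimation.

## I. INTRODUCTION

Let $X_k$ be a hidden Markov chain observed through a process $Y_k$, both governed by an unknown parameter $\theta$. The convolution particle filter of Rossi and Vila [12] approximates the law of $(X_k,\theta)$ given $Y_{1:k}=(Y_1,\dots,Y_k)$. Each of its $N$ particles simulates an observation and is weighted by a kernel of the distance to the actual one, an idea also found in [5]. The weighted particles are then smoothed by a second kernel. For a bounded emission density and a suitable bandwidth, Campillo and Rossi [3] state two results as $N\to\infty$:

- (i) The approximate filter converges almost surely in $L^1$ to the optimal filter [3, Theorem 1].
- (ii) If the posterior law of $\theta$ is supported in a compact set, the mean of the parameter particles converges almost surely to $\mathbb E[\theta|Y_{1:k}]$ [3, Theorem 2].

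The proof of (ii) in [3] uses (i) and a coupling. The approximate and exact densities are split into a common part and two residuals. A virtual sample from the exact law is built, and the number of points where it differs from the particles is controlled. For (i), the reader of [3] is referred to [12], where the induction step is said to use the same technique. We rely on this description and have not consulted the full text of [12].

In this work we prove (i) with no virtual sample. At each point, the unnormalized filter is an average of nonnegative variables that are i.i.d. given the previous filter. Its conditional mean depends linearly on the previous filter, so the $L^1$ error passes through it by the triangle inequality. Its deviation from this mean is small in a relative sense, whatever the previous filter may be. Scheffé's lemma combines the two facts.

Result (ii) then takes a few lines, but under an added condition on the tails of the kernel. The condition holds for compactly supported kernels and, with the bandwidths of [3], for the Gaussian kernel. Some condition is unavoidable, since (ii) fails for a kernel allowed in [3].

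The ingredients are classical. Passing from pointwise to $L^1$ convergence of density estimates by Scheffé's lemma [13] goes back to Glick [9] and to Devroye and Wagner [6]. Our argument is a conditional version of theirs. Total variation errors of particle filters are studied by Le Gland and Oudjane [11], Künsch [10], and Crisan and Míguez [4], for algorithms that evaluate the likelihood. The induction on time, and the passage from $L^1$ convergence to bounded test functions, appear in [10]. Biau, Cérou and Guyader [1] use Lebesgue's differentiation theorem, as we do, to treat almost every observation in a likelihood-free method.

Sections II and III set out the model and the filter. Section IV contains the theorems and their proofs, and Section V the counterexample.

## II. PROBLEM STATEMENT

The state, the parameter and the observation take values in $\mathbb R^d$, $\mathbb R^p$ and $\mathbb R^q$. We write $z=(x,\vartheta)$ for a point of $\mathbb R^{d+p}$. The augmented state $Z_k\stackrel{\rm def}{=}(X_k,\theta)$ is a Markov chain with initial law $\pi_0=p_0\otimes\rho$, where $\rho$ is the prior law of $\theta$. Its transition kernel is

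$$M_k(dz'|z)\stackrel{\rm def}{=}m_k(dx'|x,\vartheta)\,\delta_\vartheta(d\vartheta').$$

Given this chain, the observations are independent, and $Y_k$ has the probability density function (pdf) $\Psi_k(\cdot|Z_k)$. The function $\Psi_k$ is jointly Borel.

The optimal filter $\pi_k$ is the law of $Z_k$ given $Y_{1:k}$. With $\pi_{k-}\stackrel{\rm def}{=}\pi_{k-1}M_k$, the Bayes formula reads

$$c_k\,\pi_k(dz)=\Psi_k(Y_k|z)\,\pi_{k-}(dz),\qquad c_k\stackrel{\rm def}{=}\int\Psi_k(Y_k|z)\,\pi_{k-}(dz).\tag{1}$$

Given $Y_{1:k-1}$, the variable $Y_k$ has the pdf $y\mapsto\int\Psi_k(y|z)\,\pi_{k-}(dz)$. Since $c_k$ is the value of this pdf at $Y_k$, we have $c_k>0$ a.s.

We identify a measure with its density when it has one. We denote by $\|\cdot\|$ the total variation norm, which is the $L^1$ norm on densities. Neither a Markov kernel nor convolution with a pdf increases this norm.

## III. THE CONVOLUTION FILTER

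### A. Kernels and classical facts

A kernel on $\mathbb R^n$ is a bounded Borel pdf $K$, and $K_h(u)\stackrel{\rm def}{=}h^{-n}K(u/h)$. We use the following four facts.

- **(F1)** If $f\in L^1(\mathbb R^n)$, then $\|K_h*f-f\|\to0$ as $h\to0$ [8, Theorem 8.14].
- **(F2)** (Lebesgue) If $f$ is locally integrable on $\mathbb R^n$, then for almost every $y$, $\delta^{-n}\int_{|v|\le\delta}|f(y-v)-f(y)|\,dv\to0$ as $\delta\to0$ [8, Section 3.4].
- **(F3)** (Scheffé) Pdf's that converge almost everywhere to a pdf converge to it in $L^1$ [13].
- **(F4)** (Bernstein) Let $U$ be the average of $N$ i.i.d. variables with values in $[0,b]$ and variance at most $v$. Then for $t>0$ [2, Section 2.8],
$$\mathbb P(|U-\mathbb EU|\ge t)\le2\exp\Big(-\frac{Nt^2}{2v+2bt/3}\Big).$$

### B. The algorithm

Let $K^X$, $K^\theta$, $K^Y$ be kernels on $\mathbb R^d$, $\mathbb R^p$, $\mathbb R^q$, and let $K^Z(z)\stackrel{\rm def}{=}K^X(x)K^\theta(\vartheta)$. We abbreviate the bandwidth $h_N$ to $h$. Table I gives the filter of [3].

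---

initialization: $\pi_0^N=\pi_0$, and $z_0^1,\dots,z_0^N$ are i.i.d. with law $\pi_0^N$

**for** $k=1,2,\dots$ **do**

- prediction: independently for $i=1:N$, draw $z_{k-}^i\sim M_k(\cdot|z_{k-1}^i)$, then $y_{k-}^i\sim\Psi_k(\cdot|z_{k-}^i)$
- weighting: $w_k^i=K_h^Y(Y_k-y_{k-}^i)$
- updating: $\displaystyle \pi_k^N(z)=\frac{\sum_{i}w_k^i\,K_h^Z(z-z_{k-}^i)}{\sum_{i}w_k^i}$
- resampling: $z_k^i=(x_k^i,\vartheta_k^i)$, $i=1:N$, are i.i.d. with law $\pi_k^N$

**end for**

---

TABLE I. THE CONVOLUTION PARTICLE FILTER.

If all the weights vanish, the updating step uses equal weights. The parameter estimate is

$$\theta_k^N\stackrel{\rm def}{=}\frac1N\sum_{i=1}^N\vartheta_k^i .$$

### C. Comments

A draw from $\pi_k^N$ is obtained by selecting a predicted particle according to the weights and adding $h\xi$, where $\xi\sim K^Z$ is independent of everything drawn before. The prediction step leaves the parameter component unchanged.

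"Almost surely" refers to both the observations and the simulations. The runs for different values of $N$ may depend on each other in any way.

## IV. CONVERGENCE

*Theorem 1:* Suppose that:

- **(H1)** for each $k\ge1$, the optimal filter $\pi_k$ has a pdf a.s.;
- **(H2)** for each $k\ge1$, the function $(y,z)\mapsto\Psi_k(y|z)$ is bounded by a constant $B_k$;
- **(H3)** $h_N\to0$ and $Nh_N^{q+d+p}/\log N\to\infty$.

Then, for every fixed $k\ge1$,

$$\lim_{N\to\infty}\iint|\pi_k^N(x,\vartheta)-\pi_k(x,\vartheta)|\,dx\,d\vartheta=0\quad\text{a.s.}$$

This contains [3, Theorem 1], whose boundedness assumption on the emission pdf we read as (H2). Three further assumptions made there are not needed:

- the symmetry of the kernel and the Parzen–Rosenblatt condition $|u|^nK(u)\to0$;
- the continuity and positivity of the pdf of $Y_k$ given $Y_{1:k-1}$;
- the rate $h_N^{2q}=O(N^{-\alpha})$ with $\alpha\in(0,1)$.

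*Theorem 2:* Suppose (H1)–(H3) and fix $k\ge1$.

(a) For every bounded Borel function $\varphi$ on $\mathbb R^{d+p}$,

$$\lim_{N\to\infty}\frac1N\sum_{i=1}^N\varphi(z_k^i)=\mathbb E[\varphi(X_k,\theta)|Y_{1:k}]\quad\text{a.s.}$$

(b) Suppose also that the law of $\theta$ given $Y_{1:k}$ is a.s. supported in a nonrandom compact set $C$, and that

$$\sum_{N\ge1}N\int_{|u|>1/h_N}K^\theta(u)\,du<\infty.\tag{2}$$

Then $\lim_{N\to\infty}\theta_k^N=\mathbb E[\theta|Y_{1:k}]$ a.s.

Condition (2) holds if $K^\theta$ has compact support. If $h_N^{2q}=O(N^{-\alpha})$, as in [3], Markov's inequality gives (2) as soon as $K^\theta$ has a moment of some order $r>4q/\alpha$. This covers the Gaussian kernel.

Both proofs use the following standard relative form of Bernstein's inequality.

*Lemma 1:* For each $N$, let $U_N$ be the average of $N$ variables that, given a $\sigma$-field $\mathcal F_N$, are i.i.d. with values in $[0,b_N]$. Suppose that $b_N$ is nonrandom and $N/(b_N\log N)\to\infty$. Let $\bar U_N\stackrel{\rm def}{=}\mathbb E[U_N|\mathcal F_N]$. Then

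$$\frac{|U_N-\bar U_N|}{1+\bar U_N}\to0\quad\text{a.s.}$$

*Proof:* Each variable has conditional variance at most $v=b_N\bar U_N$. For $0<\varepsilon\le1$, apply (F4) conditionally with $t=\varepsilon(1+\bar U_N)$. Since $2v+2b_Nt/3\le3b_N(1+\bar U_N)$, we get

$$\mathbb P\big(|U_N-\bar U_N|\ge\varepsilon(1+\bar U_N)\big)\le2\exp\Big(-\frac{N\varepsilon^2}{3b_N}\Big).$$

This is summable in $N$, and the Borel–Cantelli lemma applies. ∎

*Proof of Theorem 1:* We show by induction that $\|\pi_k^N-\pi_k\|\to0$ a.s. For $k=0$ the error is zero. Assume the claim at time $k-1$, and drop the index $k$ from $\Psi$, $M$, $B$, $c$ and $w^i$.

*Step 1: the smoothed likelihood.* Define

$$\psi_N(y|z)\stackrel{\rm def}{=}\int K_h^Y(y-y')\,\Psi(y'|z)\,dy'\in[0,B].$$

For every $R>0$,

$$|\psi_N(y|z)-\Psi(y|z)|\le\frac{\|K^Y\|_\infty}{h^q}\int_{|v|\le Rh}|\Psi(y-v|z)-\Psi(y|z)|\,dv+B\int_{|u|>R}K^Y(u)\,du .$$

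Let $N\to\infty$ and then $R\to\infty$. By (F2), for each $z$ the left side tends to $0$ for almost every $y$. Now fix $Y_{1:k-1}$. By Fubini's theorem, for almost every $y$ it tends to $0$ for $\pi_{k-}$-almost every $z$. Since $Y_k$ has a conditional pdf, dominated convergence gives

$$\varepsilon_N\stackrel{\rm def}{=}\int|\psi_N(Y_k|z)-\Psi(Y_k|z)|\,\pi_{k-}(dz)\to0\quad\text{a.s.}\tag{3}$$

From now on we fix observations for which (3) holds, $c>0$, $\pi_k$ is a pdf, and the induction hypothesis holds a.s. Almost all observations have these properties. We write $\psi_N$ for $\psi_N(Y_k|\cdot)$.

*Step 2: the conditional mean.* Let $g\stackrel{\rm def}{=}c\,\pi_k$, and

$$g_N(z)\stackrel{\rm def}{=}\frac1N\sum_{i=1}^Nw^iK_h^Z(z-z_{k-}^i),\qquad c^N\stackrel{\rm def}{=}\int g_N=\frac1N\sum_{i=1}^Nw^i .$$

Given $\pi_{k-1}^N$, the pairs $(z_{k-}^i,y_{k-}^i)$ are i.i.d. with law $(\pi_{k-1}^NM)(dz)\,\Psi(y|z)\,dy$. Hence the conditional mean of $g_N$ is

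$$\bar g_N=K_h^Z*\big(\psi_N\cdot(\pi_{k-1}^NM)\big).$$

In this formula, replace $\pi_{k-1}^N$ by $\pi_{k-1}$, and then $\psi_N$ by $\Psi(Y_k|\cdot)$. By (1), the result is $K_h^Z*g$. The triangle inequality therefore gives

$$\|\bar g_N-g\|\le B\,\|\pi_{k-1}^N-\pi_{k-1}\|+\varepsilon_N+\|K_h^Z*g-g\|\to0\quad\text{a.s.}\tag{4}$$

The three terms tend to $0$ by the induction hypothesis, (3) and (F1) respectively.

*Step 3: the fluctuation.* By (H3), Lemma 1 applies to $c^N$ with $b_N=\|K^Y\|_\infty h^{-q}$. The conditional mean of $c^N$ is $\int\bar g_N$, which tends to $c$ by (4). Thus, a.s., $c^N\to c>0$ and $\pi_k^N=g_N/c^N$ for large $N$.

For each $z$, Lemma 1 also applies to $g_N(z)$, with $b_N=\|K^Y\|_\infty\|K^Z\|_\infty h^{-(q+d+p)}$. By Fubini's theorem, a.s.,

$$\frac{|g_N(z)-\bar g_N(z)|}{1+\bar g_N(z)}\to0\quad\text{for almost every }z.\tag{5}$$

Fix an outcome for which (4), (5) and $c^N\to c$ hold. By (4), every subsequence has a further subsequence along which $\bar g_N\to g$ almost everywhere. Along it, (5) gives $g_N\to g$, hence $\pi_k^N\to\pi_k$, almost everywhere. By (F3), $\|\pi_k^N-\pi_k\|\to0$ along this further subsequence. As the first subsequence was arbitrary, the whole sequence converges. ∎

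*Proof of Theorem 2:* (a) We may assume $0\le\varphi\le1$. Given the observations and $\pi_k^N$, the $\varphi(z_k^i)$ are i.i.d. with mean $\int\varphi\,\pi_k^N$. By Theorem 1, this mean tends a.s. to $\int\varphi\,\pi_k$. Lemma 1 with $b_N=1$ gives the result.

(b) Let $R\stackrel{\rm def}{=}\max_{\vartheta\in C}|\vartheta|$. We have $\rho(C)=\mathbb E\,\mathbb P(\theta\in C|Y_{1:k})=1$, so $|\vartheta_0^i|\le R$ for all $i$, a.s. By Section III-C, each $\vartheta_k^i$ is an initial parameter particle plus $k$ of the $kN$ perturbations drawn up to time $k$. Each perturbation has pdf $K_h^\theta$. Therefore

$$\mathbb P\Big(\max_i|\vartheta_k^i|>R+k\Big)\le kN\int_{|u|>1/h}K^\theta(u)\,du .$$

By (2) and the Borel–Cantelli lemma, a.s. all the $\vartheta_k^i$ have norm at most $R+k$ once $N$ is large. It remains to apply (a) to the coordinates of $\varphi(x,\vartheta)=\vartheta\,\mathbf 1_{\{|\vartheta|\le R+k\}}$. ∎

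## V. HEAVY-TAILED KERNELS: A COUNTEREXAMPLE

Theorem 2(b) is narrower than [3, Theorem 2], which allows every Parzen–Rosenblatt kernel. The proof in [3] bounds the particles by $\max_{\vartheta\in C}|\vartheta|$, but the smoothing can move them out of $C$. For heavy-tailed kernels the conclusion itself fails.

Let $K$ be the symmetric stable pdf on $\mathbb R$ with characteristic function $e^{-|t|^{1/2}}$. It is bounded and positive, and $K(u)=O(|u|^{-3/2})$ at infinity [7, Section XVII.6]. It is thus a Parzen–Rosenblatt kernel.

*Proposition 1:* Let $p=1$ and $K^\theta=K$, and suppose (H3). Then, for every $k\ge1$, $|\theta_k^N|\to\infty$ in probability.

*Proof:* By Section III-C,

$$\theta_k^N=S_N+\frac hN\sum_{i=1}^N\xi^i,$$

where $S_N$ is the average of the selected parameter particles, and the $\xi^i$ are i.i.d. with pdf $K$ and independent of $S_N$. The characteristic function shows that $\sum_i\xi^i$ has the law of $N^2\xi^1$. So, given $S_N$, the variable $\theta_k^N$ has a pdf bounded by $\|K\|_\infty/(Nh)$. Since (H3) implies $Nh\to\infty$, for every $R>0$ we get

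$$\mathbb P(|\theta_k^N|\le R)\le\frac{2R\,\|K\|_\infty}{Nh}\to0.\qquad∎$$

For example, take $d=p=q=1$, $\theta$ uniform on $[0,1]$, and $Y_k=X_k+\theta+V_k$. Let the $X_k$ and $V_k$ be standard Gaussian variables, independent of each other and of $\theta$. Take $h_N=N^{-1/4}$ and all three kernels equal to $K$. Every assumption of [3, Theorem 2] holds, yet $\theta_k^N$ diverges.

We do not claim that (2) is the weakest sufficient condition. It can be avoided by truncating the estimate. If $|\theta|\le R$ a.s., then under (H1)–(H3) and for every kernel, Theorem 2(a) gives

$$\frac1N\sum_{i=1}^N\vartheta_k^i\,\mathbf 1_{\{|\vartheta_k^i|\le R\}}\to\mathbb E[\theta|Y_{1:k}]\quad\text{a.s.}$$

## VI. CONCLUSION

Under (H1)–(H3), the almost sure $L^1$ convergence of the convolution particle filter at a fixed time follows from a triangle inequality for the conditional mean and a scalar deviation bound at each point. The same deviation bound gives the convergence of particle averages of bounded functions. For a parameter in a fixed compact set, the untruncated estimate converges under the tail condition (2), and it can diverge when the tails of the kernel are unrestricted.
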